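# A Critical Radius for the Privacy of Differentially Private SGD with Bounded Domain and Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When Differentially Private Stochastic Gradient Descent (DPSGD) projects onto a ball and releases only its final model, its privacy loss on smooth non-convex losses stays bounded as training continues. The known limiting Rényi bounds, however, do not vanish as the dataset size $n$ grows. We determine when they can be improved in high dimension $d$. The answer changes abruptly at an explicit critical radius $D_*$. For noise scale $\sigma$, step size $\eta$ and smoothness $L$, it equals $\frac{\sigma}{2}\sqrt{\eta d/L}$ unless the clipping threshold is small. We show that (i) above $D_*$, the bound of Liang et al. (2025) is attained up to constants, even for exponentially large datasets; (ii) below $D_*$, the projection makes every smooth loss as private as a strongly convex one, with a limiting privacy loss whose exact constant we compute; and (iii) the number of records needed for privacy at all horizons jumps from $\Theta(\sqrt d)$ to $e^{\Theta(d)}$ at $D_*$.

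## 1 Introduction

DPSGD (Abadi et al. 2016) is usually analyzed by composition, which charges for every iteration. If only the final model is released, one may hope that old iterations cost nothing.

For convex losses this hope is justified. Following Feldman et al. (2018), Altschuler and Talwar (2022) showed that the privacy loss on a bounded domain reaches a plateau proportional to $1/n$. For strongly convex losses and full batches, Bok, Su, and Altschuler (2024) found the exact plateau, which is proportional to $1/n^2$.

Chien and Li (2024) and Liang et al. (2025) removed convexity. The latter study DPSGD with gradients clipped to norm $C$ and parameters projected onto a ball of radius $D$, which they call DPSGD-DC. Their sharpest Rényi bound after $T$ iterations, stated under restrictions on the batch size, the noise and the order $\alpha$, is
$$\varepsilon=\mathcal O\Big(\alpha\min\Big\{\frac{C^2T}{n^2\sigma^2},\ \frac{(1+\eta L)^2D^2}{\eta^2\sigma^2}\Big\}\Big).\tag{1}$$
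This plateau does not depend on $n$. Is that a defect of the analysis or a property of the algorithm? We show that each answer is correct on one side of a sharp threshold in $D$. Table 1 gives a comparison.

**Table 1.** Bounds on the worst Rényi privacy loss over all horizons, with $\sigma\propto d^{-1/2}$ and $\alpha,\eta,L,C,D$ fixed.

| Reference | Assumptions | Privacy loss |
|---|---|---|
| Altschuler and Talwar (2022) | convex, Lipschitz, smooth | $\mathcal O(d/n)$ |
| Bok, Su, and Altschuler (2024) | strongly convex, smooth, no clipping, full batch | $\mathcal O(d/n^2)$ |
| Chien and Li (2024); Liang et al. (2025) | smooth | $\mathcal O(d)$ |
| Theorem 3.2 | smooth, $D>D_*$ | $\Omega(d)$ for $n$ up to $e^{\Omega(d)}$ |
| Theorem 3.6 | smooth, $D<D_*$, full batch | $\mathcal O(d/n^2)$, sharp constant |

### 1.1 Contributions

- For every $D>D_*$, we construct smooth losses on which (1) is tight in $n$, $T$ and $d$. The construction uses the initialization $\theta_0=0$ and allows mini-batches.
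- For every $D<D_*$, we prove that the projection contracts more than any smooth loss can expand. An arbitrarily long run then costs as much as $\mathcal O(\log(dn))$ iterations. For full batches we remove the logarithm and find the exact constant.
- We deduce an exponential jump in sample size at $D_*$, and show that the utility bound of Liang et al. is informative only on the side where their privacy bound is tight.

### 1.2 Other Related Works

Annamalai (2024) built a non-convex loss that stores a likelihood ratio in the iterate, so that hiding the intermediate models does not help. That construction is subject to neither a smoothness bound nor a projection. We borrow the idea of storing evidence in the iterate. We also use the observation of Song et al. (2021) that clipped gradients need not form a gradient field, and the random Fourier features of Rahimi and Recht (2007).

Asoodeh and Diaz (2023) obtain convergent bounds for arbitrary losses from the overlap of one-step kernels, which is exponentially small in our regime. Bravo, Flores-Mella, and Guzmán (2025) extend amplification by iteration to general moduli of continuity. Like the works in Table 1, these analyses use at most that the projection is non-expansive and has bounded range.

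That positive curvature can offset non-convexity is classical for diffusions (Bakry and Émery 1985). Gheissari and Jagannath (2019) use this on spheres, and Chang et al. (2026) relate curvature to Rényi privacy of diffusion mechanisms on manifolds. Our replacement of the projection by deterministic scalings is in the spirit of the mean spherical model (Lewis and Wannier 1952). The auxiliary process in Theorem 3.6 adapts the shifted interpolation of Bok, Su, and Altschuler (2024).

### 1.3 Organization

Section 2 fixes the setting. Section 3 states the results with proof sketches, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** Norms are Euclidean, and $\mathbb P_X$ is the law of $X$. We identify a record with its loss function. Two datasets of size $n$ are *adjacent* if one record is replaced. This is the convention that corresponds to the sensitivity $2C/b$ used by Liang et al.

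### 2.1 Rényi Differential Privacy (RDP)

For $\alpha>1$, let $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. An algorithm is *$(\alpha,\varepsilon)$-RDP* if this divergence between its output laws on any two adjacent datasets is at most $\varepsilon$ (Mironov 2017).

### 2.2 DPSGD with Double Clipping (DPSGD-DC)

Let $\mathcal K=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$, let $\Pi$ be the projection onto $\mathcal K$, and let $\operatorname{clip}_C(x)=x\min\{1,C/\|x\|\}$. From $\theta_0=0$, DPSGD-DC iterates
$$\theta_{t+1}=\Pi\Big(\theta_t-\frac\eta b\sum_{i\in\mathcal B_t}\operatorname{clip}_C(\nabla l_i(\theta_t))+\eta\sigma Z_t\Big)$$
and releases $\theta_T$. The $Z_t$ are standard Gaussian vectors, the $\mathcal B_t$ are uniform $b$-subsets of $\{1,\dots,n\}$, and all are independent.

We write $\varepsilon_\alpha(T)$ for the supremum of $\mathrm D_\alpha(\mathbb P_{\theta_T}\|\mathbb P_{\theta_T'})$ over adjacent datasets of $L$-smooth losses, that is, losses with $L$-Lipschitz gradient on $\mathbb R^d$. We write $\varepsilon_\alpha^{\rm step}$ for the same supremum over a single step from any common point of $\mathcal K$. For $b=n$, the Gaussian mechanism gives $\varepsilon_\alpha^{\rm step}\le2\alpha C^2/(n^2\sigma^2)$.

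An *update map* is a map $\phi(x)=x-\eta g(x)$ on $\mathbb R^d$ such that $g$ is $L$-Lipschitz and $\|g\|\le C$. Since clipping is non-expansive, every batch defines an update map.

## 3 Main Theoretical Results

We hold the typical norm of the noise vector fixed as the dimension grows. In this scaling the noise terms in the utility bound of Liang et al. remain constant.

**Assumption 3.1** (High-dimensional regime). The positive numbers $\eta,L,C,D$ and $\sigma\sqrt d$ are fixed, $\eta L\le1$, and $d$ is sufficiently large. Constants $K,\beta>0$ may depend on these five numbers but not on $d,n,b,T$.

Define
$$A=1+\eta L,\qquad a=1-\eta\min\{L,C/D\},\qquad \kappa=\frac{d\eta^2\sigma^2}{D^2},\qquad c=\frac{A}{\sqrt{a^2+\kappa}}.$$
The function $D\mapsto D^2(A^2-a^2)$ increases continuously from $0$ to $\infty$. The **critical radius** $D_*$ is the point where it equals $d\eta^2\sigma^2$. Thus $c<1$ for $D<D_*$ and $c>1$ for $D>D_*$. In particular,
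$$D_*=\frac\sigma2\sqrt{\frac{\eta d}{L}}\qquad\text{whenever this value is at most }C/L.$$

### 3.1 Privacy Analysis above the Critical Radius

**Theorem 3.2** (Lower bound). *Let $D>D_*$. There is $\beta>0$ such that, for all $\alpha>1$, $C/\sigma\le b\le n\le e^{\beta d}$ and $2\le T\le e^{\beta d}$,*
$$\varepsilon_\alpha(T)\ \ge\ \beta\min\Big\{\frac{C^2T}{n^2\sigma^2},\ \frac{D^2}{\eta^2\sigma^2}\Big\}.$$
*If also $T\ge n^2$, there is an event with probability at least $1/2$ on one dataset and at most $e^{-\beta d}$ on an adjacent one.*

*Proof sketch.* The ordinary records shrink almost all coordinates, which weakens the projection. Since $c>1$, they can then hold the iterate near an exponentially long helix. Along the helix the dynamics are translation invariant, so nothing erases a displacement. Two special records, one of them clipped, push along the helix. They move the iterate by order $T/n$, while the noise moves it by order $\sqrt{T/d}$. See Appendix B. ∎

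**Remark 3.3.** The conditions under which (1) is stated imply $b\ge C/\sigma$. For fixed $\alpha$, Theorem 3.2 therefore matches both branches of (1), including the burn-in time of order $n^2$.

### 3.2 Privacy Analysis below the Critical Radius

The key lemma replaces the expansion factor $1+\eta L$ of earlier analyses by a contraction.

**Lemma 3.4** (Noisy projection-contraction). *Let $D<D_*$. There are $K,\beta>0$ and $\varrho<1$ with the following property. Take two deterministic sequences of update maps with $\sup_{t,x}\|\phi_t(x)-\phi_t'(x)\|\le\Delta$. Run both projected iterations with the same noise from any $\theta_0,\theta_0'\in\mathcal K$. Then, for $p=\beta d$ and all $t$,*
$$\big(\mathbb E\|\theta_t-\theta_t'\|^p\big)^{1/p}\le K\big(\varrho^t\|\theta_0-\theta_0'\|+\Delta\big).$$

*Proof sketch.* In units of $D^2$, each step adds variance $\kappa$. An update map can reduce a spread of $1$ only to $a^2$. To keep the iterate in the ball, the projection must on average rescale by a factor of at most $(a^2+\kappa)^{-1/2}$, and it rescales distances between trajectories as well. The net factor per step is $c$. See Appendix C.2. ∎

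**Theorem 3.5** (Privacy guarantee for all batch sizes). *Let $D<D_*$. For all $\alpha>1$, $b\le n$ and $T$,*
$$\varepsilon_\alpha(T)\le K\log(dn)\,\varepsilon_\alpha^{\rm step}+n^{-2}.$$

*Proof sketch.* By Lemma 3.4, the starting point changes the law of the iterate $K\log(dn)$ steps later by a factor of at most $e^{1/n^2}$. Composition is needed only for these last steps. See Appendix C.3. ∎

**Theorem 3.6** (Exact plateau). *Let $D<D_*$, fix $\alpha>1$, and let $b=n$ with $\log d\le n\le e^{o(d)}$. As $d\to\infty$,*
$$\sup_T\varepsilon_\alpha(T)\le(1+o(1))\,\frac{2\alpha C^2}{n^2\sigma^2}\cdot\frac{1+c}{1-c}.$$
*Equality holds if $n=\Theta(\sqrt d)$, which is the range where the privacy loss is of constant order.*

*Proof sketch.* We steer one run onto the other during the last few steps, with shifts adapted to the typical projection factors. A quadratic saddle attains the bound. See Appendix C.4. ∎

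**Remark 3.7.** This is the limiting formula of Bok, Su, and Altschuler (2024) for strongly convex losses, with $c$ in place of the contraction factor of the gradient step. The effective number of iterations, $(1+c)/(1-c)$, does not depend on $n$ and diverges as $D\uparrow D_*$. The result improves the plateau in (1) by a factor of order $n^2$, and the convex plateau of Altschuler and Talwar (2022) by a factor of order $n$. Their matching lower bound uses an interval, so there is no conflict.

### 3.3 Sample Size and the Privacy-Utility Trade-off

Fix $\alpha>1$ and $\varepsilon>0$. Let $n_*$ be the least integer such that full-batch DPSGD-DC is $(\alpha,\varepsilon)$-RDP on $L$-smooth losses for all $n\ge n_*$ and all $T$.

**Proposition 3.8** (Jump in sample size). *As $d\to\infty$,*
$$n_*=\begin{cases}(1+o(1))\dfrac C\sigma\sqrt{\dfrac{2\alpha}{\varepsilon}\cdot\dfrac{1+c}{1-c}}=\Theta(\sqrt d),&D<D_*,\\[2mm] e^{\Theta(d)},&D>D_*.\end{cases}$$

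The proof is in Appendix C.5.

**Remark 3.9.** Liang et al. bound the square root of the optimality gap by a sum that contains $\sqrt{d\eta}\,\sigma$. When the minimizer is interior, smoothness alone gives the bound $\sqrt{2L}\,D$. If their term is smaller than this trivial bound, then $\kappa<2\eta L<A^2-a^2$, so $D>D_*$. Hence, wherever their utility bound is informative, no analysis valid for all smooth losses can improve the order of (1) in the range of Theorem 3.2.

## 4 Conclusions

In high dimension, the radius of the domain decides whether DPSGD-DC forgets. Below $D_*$, smoothness alone yields the privacy of strongly convex optimization. At any fixed radius above $D_*$, a smooth loss can accumulate evidence about one record for exponentially many steps.

## Appendix A: Preliminaries

### A.1 Normalization

Replace $\theta$ by $\theta/D$ and each loss $l$ by $\eta D^{-2}l(D\,\cdot)$. This turns $(L,C,\sigma)$ into $(\eta L,\eta C/D,\eta\sigma/D)$ and preserves $A,a,\kappa$ and $C/\sigma$. In all proofs we therefore take
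$$D=\eta=1,\qquad L\le1,\qquad\sigma^2=\kappa/d,\qquad A=1+L,\qquad a=1-m,\quad m=\min\{L,C\}.$$
The constant $K$ may change from line to line.

### A.2 Standard Facts

A variable $X$ is *sub-Gaussian with proxy $s^2$* if $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$.

**(F1)** If $f$ is $M$-Lipschitz and $Z$ is standard Gaussian, then $f(Z)-\mathbb Ef(Z)$ is sub-Gaussian with proxy $M^2$. Hence the norm of an $M$-Lipschitz vector function of $Z$ is within $M+s$ of its root mean square, except with probability $2e^{-s^2/(2M^2)}$.

**(F2)** A sum of $T$ martingale differences bounded by $M$ is sub-Gaussian with proxy $TM^2$ (Azuma). A real Lipschitz function on a subset of Euclidean space extends to the whole space with the same constant (McShane).

**(F3)** Let $\mathrm{He}(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. Then $\mathrm D_\alpha\ge\mathrm{KL}\ge\mathrm{He}^2$. The divergence $\mathrm D_\alpha$ satisfies data processing and is jointly lower semicontinuous under weak convergence (van Erven and Harremoës 2014). Data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$ for every event $E$. RDP bounds add under adaptive composition (Mironov 2017).

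**(F4)** Suppose $h_t$ is a function of the $Z_i$ with $i<t$, and $\sum_t\|h_t\|^2\le H^2$ surely. Then the Rényi divergence of $(\sigma Z_t+h_t)_t$ from $(\sigma Z_t)_t$ is at most $\alpha H^2/(2\sigma^2)$. Indeed, $h_t$ is also a function of the earlier shifted noises. The $\alpha$-th power of the likelihood ratio is the likelihood ratio for the shifts $\alpha h_t$, times $\exp(\alpha(\alpha-1)\sum_t\|h_t\|^2/(2\sigma^2))$.

## Appendix B: Proofs for the Lower Bound

This appendix proves Theorem 3.2. Since $a^2+\kappa<A^2$, we can choose $m'\in(0,m)$, $L'\in(0,L)$ and $\gamma\in(0,1)$ such that
$$A'\ge(1+2\gamma)(s_1+\gamma),\quad\text{where}\quad a'=1-m',\quad A'=1+L',\quad s_1=\max\{1,\sqrt{a'^2+\kappa}\}.\tag{2}$$
This is the only use of $D>D_*$. Put $s_0=\min\{1,\sqrt\kappa/4\}$.

We will choose positive constants $r,\mu,\delta,\beta$ in this order, each small enough in terms of the preceding ones. From Section B.3 on, $K$ may depend on $r$ and $\mu$, but never on $\delta$ or $\beta$.

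### B.1 The Helix

Let $J=\lfloor\delta^2d/(20\kappa)\rfloor$ and $N=e^{J/40}$, so that $2J+2<d$. Identify the first $2J+2$ coordinates with $\mathbb C^{J+1}$, and let $\mathsf P$ be the orthogonal projection onto them.

Take frequencies $\omega_0=1$ and $\omega_1,\dots,\omega_J\in[-1,1]$. Let $\Omega$ multiply the $j$-th complex coordinate by $i\omega_j$ and vanish on the remaining coordinates. It is skew-symmetric with norm $1$, so $R_u=e^{u\Omega}$ is orthogonal and $\|R_u-I\|\le|u|$. Define
$$v=\Big(\tfrac1{\sqrt2},\tfrac1{\sqrt{2J}},\dots,\tfrac1{\sqrt{2J}}\Big)\in\mathbb C^{J+1},\quad\tau=\Omega v,\quad\xi(w)=\langle w,v\rangle,\quad w^\perp=\mathsf Pw-\xi(w)v,$$
where all inner products are real. Then $\|v\|=1$, $\|\tau\|\le1$ and $\langle v,\tau\rangle=0$.

**Lemma B.1.** *The frequencies can be chosen so that, whenever $\langle w,\tau\rangle=0$ and $\|w^\perp\|<\xi(w)/20$, we have $\langle w,R_uv\rangle<\langle w,v\rangle$ for all $0<|u|\le N$.*

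*Proof.* We first arrange that
$$1-\langle v,R_uv\rangle\ge\tfrac1{10}\min\{u^2,1\}\qquad(|u|\le N).\tag{3}$$
We have $\langle v,R_uv\rangle=\frac12\cos u+\frac12f(u)$, where $f(u)=\frac1J\sum_{j\ge1}\cos\omega_ju$. For $|u|\le\pi$, (3) follows from $1-\cos u\ge2u^2/\pi^2$.

Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $[-1,1]$. For $u\ge\pi$ we have $\mathbb Ef(u)=\sin u/u\le1/\pi$. Hoeffding's inequality gives $f(u)\le1/\pi+1/4$ except with probability $e^{-J/32}$. Since $8Ne^{-J/32}<1$, some choice satisfies this on a grid of spacing $1/8$ in $[\pi,N]$. As $f$ is even and $1$-Lipschitz, $f(u)\le3/4$ for $\pi\le|u|\le N$. This proves (3).

Now $\langle w^\perp,\tau\rangle=0$, $\|R_uv-v-u\tau\|\le u^2/2$ and $\|R_uv-v\|\le2$. Therefore
$$\langle w,R_uv-v\rangle\le\big(-\xi(w)/10+2\|w^\perp\|\big)\min\{u^2,1\}<0.\qquad∎$$

Define
$$\mathcal S=\operatorname{conv}\{rR_uv:|u|\le N/2\},$$
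$$\mathcal W=\{w\in\mathcal K:\ \langle w,\tau\rangle=0,\ \xi(w)\ge(1+\gamma)r,\ \|w^\perp\|\le\gamma r/40\}.$$
Let $w\in\mathcal W$ and $|u|\le N/2$. Lemma B.1 applied to $w-rv$ verifies the first-order condition for the projection onto $\mathcal S$, and gives
$$\Pi_{\mathcal S}(R_uw)=rR_uv.\tag{4}$$
Lemma B.1 applied to $w$ shows that $u$ is the unique maximizer of $u'\mapsto\langle R_uw,R_{u'}v\rangle$ on $[-N/2,N/2]$. Thus the *phase* $u$ can be read from the point $R_uw$.

### B.2 The Records

**The ordinary record.** Put $\psi(w)=a'w+(A'-a')rv$ and $w_0=2rv\in\mathcal W$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[s_0^2,\infty)$. Let $z=\psi(w_0)-(A'-a')\Pi_{\mathcal S}(0)$, so that $\|z\|\le6r$. Define
$$l_0(\theta)=\frac{m'}2\|\theta\|^2-\frac{m'+L'}2\big(\|\theta\|^2-\operatorname{dist}(\theta,\mathcal S)^2\big)-\langle z,\theta\rangle\chi(\|\theta\|^2).$$
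The first two terms have gradient
$$m'\theta-(m'+L')\Pi_{\mathcal S}\theta=\tfrac{m'-L'}2\theta-\tfrac{m'+L'}2(2\Pi_{\mathcal S}-I)\theta.$$
The reflection $2\Pi_{\mathcal S}-I$ is non-expansive, so this gradient is $\max\{m',L'\}$-Lipschitz. Its norm on $\mathcal K$ is at most $m'+2r$. The last term of $l_0$ has gradient and Hessian of norm at most $Kr$. For small $r$, therefore, $l_0$ is $L$-smooth and is never clipped on $\mathcal K$.

Write $\phi_0=I-\nabla l_0$. By the choice of $z$ and by (4),
$$\phi_0(0)=\psi(w_0),\qquad\phi_0(R_uw)=R_u\psi(w)\quad\text{for }w\in\mathcal W,\ \|w\|\ge s_0,\ |u|\le N/2.\tag{5}$$

**The special records.** Let $x_1,\dots,x_d$ be the real coordinates of $\theta$, with basis vectors $e_1,\dots,e_d$. Define
$$l_1(\theta)=C(x_1+x_d)-4\sqrt2\,\mu x_1x_2,\qquad l_2(\theta)=-\tfrac C{\sqrt2}x_1+3\mu x_1x_2,$$
and let $g_i=\operatorname{clip}_C\nabla l_i$. For small $\mu$, both losses are $L$-smooth. On $\mathcal K$ the first is always clipped and the second never is. Expanding $g_1=C\nabla l_1/\|\nabla l_1\|$ gives
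$$g_1=\tfrac C{\sqrt2}(e_1+e_d)-\mu(2x_2e_1+4x_1e_2-2x_2e_d)+\mathcal O(\mu^2\|\theta\|^2).$$
Hence
$$-\mathsf P(g_1+g_2)=\mu\Omega_0\theta+\mathcal O(\mu^2\|\theta\|^2),\qquad\Omega_0\theta=-x_2e_1+x_1e_2.$$
The map $\Omega_0$ commutes with $R_u$. For $w\in\mathcal W$ we have $\langle\Omega_0w,\tau\rangle\ge\xi(w)/2-\|w^\perp\|\ge r/3$. So for small $\mu$,
$$-\langle(g_1+g_2)(R_uw),R_u\tau\rangle\ge\mu r/4\quad(w\in\mathcal W),\qquad\langle(g_1+g_2)(0),\tau\rangle=0.\tag{6}$$

We use the three datasets
$$\mathcal D_0=(l_0,\dots,l_0),\qquad\mathcal D_1=(l_1,l_0,\dots,l_0),\qquad\mathcal D_2=(l_1,l_2,l_0,\dots,l_0).$$
The dataset $\mathcal D_1$ is adjacent to the other two. Let $\mathbb P_i$ be the output law on $\mathcal D_i$.

### B.3 Dynamics in a Moving Frame

Consider the convex set
$$\mathcal Q=\{p:\ \|p\|\le2,\ \xi(p)\ge r,\ \|p^\perp\|\le r/20,\ |\langle p,\tau\rangle|\le\delta\},$$
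and let $G(p,u)=\langle p,R_u\tau\rangle$. For $|u|\le1$ we have $\langle\tau,R_u\tau\rangle\ge\frac12\cos1\ge\frac14$. So for $p\in\mathcal Q$,
$$-2\le\partial_uG=-\xi(p)\langle\tau,R_u\tau\rangle+\langle p^\perp,R_u\Omega\tau\rangle\le-r/5.$$
Thus $G(p,\cdot)$ has a unique zero $\vartheta(p)$ in $[-1,1]$, and $|\vartheta(p)|\le5\delta/r$. By the implicit function theorem, $\nabla\vartheta=-R_\vartheta\tau/\partial_uG(p,\vartheta)$.

Put $\lambda(p)=-1/\partial_uG(p,0)\in[1/2,5/r]$. Integrating $\nabla\vartheta$ along the segment between $p,p'\in\mathcal Q$ gives
$$|\vartheta(p')-\vartheta(p)|\le K\big(|\langle p'-p,\tau\rangle|+\delta\|p'-p\|\big),\tag{7}$$
$$|\vartheta(p')-\vartheta(p)-\lambda(p)\langle p'-p,\tau\rangle|\le K(\delta+\|p'-p\|)\|p'-p\|.\tag{8}$$

Given inputs $y_0,\dots,y_{T-1}\in\mathbb R^d$, start from $w_0$ and $u_0=0$, and set
$$p_t=\psi(w_t)+y_t,\qquad w_{t+1}=\Pi(R_{-\vartheta(p_t)}p_t),\qquad u_{t+1}=u_t+\vartheta(p_t).$$
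Call the inputs *admissible* if, at every step,
$$\|\mathsf Py_t\|\le\delta,\qquad\sqrt\kappa/2\le\|a'w_t+y_t\|\le s_1+\delta.\tag{9}$$

**Lemma B.2.** *For admissible inputs the recursion is well defined, $w_t\in\mathcal W$ and $|u_t|\le t$ for all $t$, and $\|w_t\|\ge s_0$ for $t\ge1$. If $y$ and $y'=y+h$ are both admissible, then*
$$|u_T'-u_T|\le K\sum_t\|h_t\|.\tag{10}$$
*If also $\max_t\|h_t\|\le\delta$, then*
$$u_T'-u_T\ge\sum_t\big(\lambda(p_t)\langle h_t,\tau\rangle-K\delta\|h_t\|\big).\tag{11}$$

*Proof.* Suppose $w_t\in\mathcal W$. By (9), for small $r$ and $\delta$,
$$\xi(p_t)\ge A'r-\delta,\qquad\|p_t^\perp\|\le\frac{a'\gamma r}{40}+\delta,\qquad|\langle p_t,\tau\rangle|\le\delta,\qquad\frac{\sqrt\kappa}4\le\|p_t\|\le s_1+\gamma\le2.$$
So $p_t\in\mathcal Q$. The rotation makes $p_t$ orthogonal to $\tau$ and moves it by at most $K\delta$. The projection then multiplies it by a number in $[1/(s_1+\gamma),1]$. By (2),
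$$\xi(w_{t+1})\ge(1+2\gamma)r-K\delta,\qquad\|w_{t+1}^\perp\|\le a'\gamma r/40+K\delta,\qquad\|w_{t+1}\|\ge s_0.$$
Since $a'<1$, we get $w_{t+1}\in\mathcal W$ for small $\delta$.

For two input sequences we have $\langle p_t'-p_t,\tau\rangle=\langle h_t,\tau\rangle$. By (7),
$$\|w_{t+1}'-w_{t+1}\|\le\|p_t'-p_t\|+2|\vartheta(p_t')-\vartheta(p_t)|\le(1+K\delta)\|p_t'-p_t\|+K\|h_t\|.$$
For small $\delta$ this yields
$$\|p_{t+1}'-p_{t+1}\|\le\tfrac{1+a'}2\|p_t'-p_t\|+K\|h_t\|+\|h_{t+1}\|,\qquad p_0'-p_0=h_0.$$
Hence $\sum_t\|p_t'-p_t\|\le K\sum_t\|h_t\|$ and $\max_t\|p_t'-p_t\|\le K\max_t\|h_t\|$. Summing (7) gives (10), and summing (8) gives (11). ∎

### B.4 Drift and Fluctuation of the Phase

Choose $\beta$ so that $T\le N/2$. Let $\zeta_t\sim\mathcal N(0,\sigma^2I)$ be independent of each other and of the batches. Run the algorithm on $\mathcal D_0$ with noise $R_{u_t}\zeta_t$, and on $\mathcal D_2$ with noise $R_{u_t'}\zeta_t$. Here $u_t$ and $u_t'$ come from the recursion above with inputs
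$$y_t=\zeta_t,\qquad y_t'=\zeta_t+h_t,\qquad h_t=-\frac1b\sum_{i\in\{1,2\}\cap\mathcal B_t}R_{-u_t'}(g_i-\nabla l_0)(\theta_t').$$
If (9) fails in a run, that run uses the noise $\zeta_t$ at all later steps.

The rotations depend only on the past, so both runs have the correct law. By (5) and induction, $\theta_t=R_{u_t}w_t$ and $\theta_t'=R_{u_t'}w_t'$ for $t\ge1$, as long as the earlier inputs satisfy (9).

**The failure event.** We have $\|h_t\|\le4C/b\le4\sigma$, which tends to $0$, and $\mathbb E\|\mathsf P\zeta_t\|^2\le\delta^2/9$. For fixed $w\in\mathcal K$, we also have $\mathbb E\|a'w+\zeta_t\|^2\in[\kappa,s_1^2]$. By (F1), each step violates (9) with conditional probability $e^{-\Omega(d)}$. So there is $\beta_1>0$ such that, for $\beta\le\beta_1/10$, both input sequences are admissible outside an event of probability $q\le e^{-\beta_1d}$.

**Fluctuation.** By (10), the map $y\mapsto u_T$ is $K\sqrt T$-Lipschitz on admissible inputs. By (F2) and truncation, it extends to a function $\Psi:\mathbb R^{dT}\to[-T,T]$ with the same constant. Then $X=\Psi(\zeta)-\mathbb E\Psi(\zeta)$ is sub-Gaussian with proxy $KT\sigma^2$.

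**Drift.** Let $\mathcal F_t$ be generated by all the $\zeta_i$ and by the batches before time $t$. Each record lies in $\mathcal B_t$ with probability $b/n$. Moreover, $\nabla l_0(\theta_t')=\theta_t'-R_{u_t'}\psi(w_t')$ is orthogonal to $R_{u_t'}\tau$. So, before failure, (6) gives
$$\mathbb E[\|h_t\|\mid\mathcal F_t]\le\frac{4C}n,\qquad\mathbb E[\langle h_t,\tau\rangle\mid\mathcal F_t]\ge\frac{\mu r}{4n}\mathbf 1\{t\ge1\}.$$

Let $I_t$ be the $t$-th summand of (11). Set $I_t=0$ on the $\mathcal F_t$-measurable event that one of $y_0,\dots,y_t,y_0',\dots,y_{t-1}'$ violates (9). Then $|I_t|\le K\sigma$, so $M=\sum_t(I_t-\mathbb E[I_t\mid\mathcal F_t])$ is sub-Gaussian with proxy $KT\sigma^2$.

The weight $\lambda(p_t)\ge1/2$ is $\mathcal F_t$-measurable, and $T\ge2$. Outside the failure event, for small $\delta$,
$$\sum_t\mathbb E[I_t\mid\mathcal F_t]\ge\frac{(T-1)\mu r}{8n}-\frac{K\delta T}n\ge\Xi:=\frac{\mu rT}{32n}.$$

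**The test statistic.** Let $F(\theta)$ be the smallest maximizer of $\langle\theta,R_uv\rangle$ over $|u|\le T$, minus $\mathbb E\Psi(\zeta)$. Then $|F|\le2T$, and outside the failure event
$$F(\theta_T)=X,\qquad F(\theta_T')=X+u_T'-u_T\ge\Xi+X+M.\tag{12}$$
Let $\Sigma^2=KT\sigma^2$ be a common proxy for $X$ and $X+M$, and put $\nu=\Xi/\Sigma$. Then $\nu^2$ is a constant multiple of $Td/n^2$.

### B.5 Proof of Theorem 3.2

By (F3), it suffices to find an adjacent pair with KL divergence $\Omega(\min\{\nu^2,d\})$.

**Case $\nu\ge6$.** Let $E=\{F>\Xi/2\}$. By (12), both $\mathbb P_0(E)$ and $\mathbb P_2(E^c)$ are at most $q'=e^{-\nu^2/8}+q$. One of $E$ and $E^c$ has $\mathbb P_1$-probability at least $1/2$. By (F3),
$$\max_{i\in\{0,2\}}\mathrm{KL}(\mathbb P_1\|\mathbb P_i)\ge\tfrac12\log(1/q')-\log2\ge\tfrac14\min\{\nu^2/8,\beta_1d\}.$$
If $T\ge n^2$, we are in this case and $q'=e^{-\Omega(d)}$. This gives the second claim of the theorem.

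**Case $\nu<6$.** Since $\mathbb EM=0$, $|M|\le KT$ and $nq\to0$, (12) gives
$$\mathbb E_{\mathbb P_2}F-\mathbb E_{\mathbb P_0}F\ge\Xi-KTq\ge\Xi/2.$$
The sum $\sum_t\|h_t\|$ is at most $2C/b$ times a sum of two $\operatorname{Bin}(T,b/n)$ variables. Its $L^2$ norm is therefore at most $4CT/n+4\sigma\sqrt T\le K\Sigma$. By (10) and (12), the second moment of $F$ under each of $\mathbb P_0$ and $\mathbb P_2$ is at most $K\Sigma^2+4T^2q\le K\Sigma^2$. The Cauchy–Schwarz inequality now gives
$$\Xi/2\le\mathrm{He}(\mathbb P_0,\mathbb P_2)\big(\|F\|_{L^2(\mathbb P_0)}+\|F\|_{L^2(\mathbb P_2)}\big)\le K\Sigma\,\mathrm{He}(\mathbb P_0,\mathbb P_2).$$
By the triangle inequality, $\mathrm{He}(\mathbb P_1,\mathbb P_i)\ge\nu/K$ for some $i\in\{0,2\}$. Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_i)\ge\nu^2/K$. Decreasing $\beta$ completes the proof. ∎

## Appendix C: Proofs for the Upper Bounds

### C.1 Lemmas on the Projection

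Write $\Pi u=\rho(u)u$, where $\rho(u)=\min\{1,1/\|u\|\}$. The function $\rho$ is $1$-Lipschitz.

**Lemma C.1.** *$\|\Pi u-\Pi u'\|^2\le\rho(u)\rho(u')\|u-u'\|^2$.*

*Proof.* The right side minus the left side equals
$$(\rho(u')-\rho(u))\big(\rho(u)\|u\|^2-\rho(u')\|u'\|^2\big).$$
This is nonnegative because $\rho(u)$ is nonincreasing in $\|u\|$, while $\rho(u)\|u\|^2$ is increasing. ∎

**Lemma C.2** (Typical projection factors). *Let $c<1$. Fix $X_0\in\mathcal K$ and update maps $\phi_1,\dots,\phi_k$. Set $U_t=\phi_t(X_{t-1})+\sigma Z_t$ and $X_t=\Pi U_t$. There are deterministic numbers $\bar\rho_1,\dots,\bar\rho_k\in(0,1]$ with the following properties.*

*(a) For every $\delta>0$, $\max_t|\rho(U_t)-\bar\rho_t|\le\delta$ except with probability $e^{-\Omega(d)}$. The implied constants depend on $k$ and $\delta$, but not on $X_0$ or the maps.*

*(b) The numbers $N_1=1$ and $N_{t+1}=1+(A\bar\rho_t)^2N_t$ satisfy $N_t\le1/(1-c^2)$. Consequently, $\prod_{t\le j}A\bar\rho_t\le c^j/\sqrt{1-c^2}$ for $j\le k$.*

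*Proof.* Define a process with deterministic scalings by $Y_0=X_0$ and
$$V_t=\phi_t(Y_{t-1})+\sigma Z_t,\qquad\bar\rho_t=\min\{1,(\mathbb E\|V_t\|^2)^{-1/2}\},\qquad Y_t=\bar\rho_tV_t.$$
Then $\mathbb E\|Y_t\|^2\le1$ and $\mathbb E\|V_t\|^2\le(1+C)^2+\kappa$. We write $K_k$ for constants that may also depend on $k$.

(a) Each $V_t$ is a $K_k\sigma$-Lipschitz function of $(Z_1,\dots,Z_k)$. Fix $\delta'\in(0,1)$. By (F1), every $\|V_t\|$ is within $\delta'$ of its root mean square, except with probability $e^{-\Omega(d)}$. In that case $|\rho(V_t)-\bar\rho_t|\le\delta'$ and $\|\Pi V_t-Y_t\|\le K\delta'$. It follows that
$$\|X_t-Y_t\|\le A\|X_{t-1}-Y_{t-1}\|+K\delta',$$
and so $|\rho(U_t)-\bar\rho_t|\le A\|X_{t-1}-Y_{t-1}\|+\delta'\le K_k\delta'$. Take $\delta'$ small.

(b) We define $v_t\in[0,1]$ and a function $f$ such that $v_t\ge\bar\rho_t^2f(v_{t-1})$.

- If $L\le C$, take $v_t=\mathbb E\|Y_t-\mathbb EY_t\|^2$ and $f(v)=a^2v+\kappa$. The inequality holds because $\|\phi_t(x)-\phi_t(x')\|\ge a\|x-x'\|$, and the variance is half the mean squared distance between independent copies.
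- If $C<L$, take $v_t=\mathbb E\|Y_t\|^2$ and $f(v)=(\sqrt v-C)_+^2+\kappa$. The inequality follows from $\|\phi_t(x)-x\|\le C$ and Minkowski's inequality.

In both cases $f$ is $1$-Lipschitz and $f(1)=a^2+\kappa$. Put $\Gamma=a^2+\kappa-A^2>0$. For $v\in[0,1]$,
$$f(v)\ge f(1)-A^2(1-v)=A^2v+\Gamma.$$
By induction, $\Gamma\bar\rho_t^2N_t\le v_t\le1$. Hence $N_{t+1}\le1+A^2/\Gamma=1/(1-c^2)$. Finally,
$$(A\bar\rho_t)^2=\frac{N_{t+1}-1}{N_t}\le c^2\frac{N_{t+1}}{N_t},$$
and the product telescopes. ∎

**Lemma C.3.** *There is a constant $M\ge1$ such that, for every update map $\phi$ and event $E$, the function $h(x)=\Pr[\Pi(\phi(x)+\sigma Z)\in E]$ satisfies $h(x)\le e^{Md\|x-x'\|}h(x')$ for $x,x'\in\mathcal K$.*

*Proof.* Let $\|u\|\le1+C$. Up to a factor independent of $u$, the law of $\Pi(u+\sigma Z)$ has density $e^{-\|w-u\|^2/(2\sigma^2)}$ in the open ball. On the sphere its density is
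$$\int_1^\infty s^{d-1}e^{-\|sw-u\|^2/(2\sigma^2)}\,ds.$$
The gradients in $u$ of the two log-densities are $(w-u)/\sigma^2$ and $(\bar sw-u)/\sigma^2$, where $\bar s$ is the mean of $s$ under the normalized integrand. Integration by parts gives
$$\mathbb E[(s-1)(s-\langle u,w\rangle)]=\sigma^2\,\mathbb E\Big[1+(d-1)\frac{s-1}s\Big]\le\kappa.$$
By Jensen's inequality, $(\bar s-1)(\bar s-\langle u,w\rangle)\le\kappa$, so $\bar s\le1+C+\sqrt\kappa$. Both gradients thus have norm at most $Kd$. The claim follows because $\phi$ is $A$-Lipschitz and $\|\phi\|\le1+C$ on $\mathcal K$. ∎

### C.2 Proof of Lemma 3.4

By Lemma C.2, there are constants $k$ and $\beta_1>0$ such that, from any starting point, $\prod_{t\le k}A\rho(U_t)\le1/4$ except with probability $e^{-\beta_1d}$. The product never exceeds $A^k$. Choose $p=\beta d\ge1$ with $(4A^k)^p\le e^{\beta_1d}$. Then the $p$-th moment of the product is at most $2\cdot4^{-p}\le2^{-p}$.

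By the Markov property, $G_{i,t}=\prod_{j=i}^tA\rho(U_j)$ satisfies $\|G_{i,t}\|_{L^p}\le K\varrho^{t-i+1}$ with $\varrho=2^{-1/k}$. The same holds for the products $G_{i,t}'$ of the second run. Iterating Lemma C.1 gives
$$\|\theta_t-\theta_t'\|\le\sqrt{G_{1,t}G_{1,t}'}\,\|\theta_0-\theta_0'\|+\Delta\sum_{i=1}^t\sqrt{G_{i,t}G_{i,t}'}.$$
Take $L^p$ norms and apply the Cauchy–Schwarz inequality. ∎

### C.3 Proof of Theorem 3.5

Fix a dataset and a sequence of batches. Let $X_t$ and $X_t'$ be runs from two points of $\mathcal K$ with the same noise. Let $h$ be the function of Lemma C.3 for step $W+1$. Since $\sup_{\mathcal K}h\le e^{2Md}\inf_{\mathcal K}h$, for any $\delta\ge0$,
$$\mathbb Eh(X_W)\le\big(e^{Md\delta}+e^{2Md}\Pr[\|X_W-X_W'\|>\delta]\big)\,\mathbb Eh(X_W').\tag{13}$$
Take $\delta=1/(4Mdn^2)$. By Lemma 3.4 and Markov's inequality, the probability in (13) is at most $(2K\varrho^W/\delta)^{\beta d}$. For a suitable $W=\mathcal O(\log(dn))$, this is at most $e^{-2Md}/(4n^2)$. The factor in (13) is then at most $e^{1/n^2}$. This bound persists after averaging over the batches and over the two starting points.

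If $T\le W+1$, the theorem follows by composition. Otherwise, let $P$ and $Q$ be the output laws on adjacent datasets $\mathcal D$ and $\mathcal D'$. Let $H$ be the output law of a run that uses $\mathcal D$, but switches to $\mathcal D'$ for the last $W+1$ steps. We have shown that $H\le e^{1/n^2}Q$. Therefore
$$\mathrm D_\alpha(P\|Q)\le\mathrm D_\alpha(P\|H)+n^{-2}\le(W+1)\varepsilon_\alpha^{\rm step}+n^{-2}.\qquad∎$$

### C.4 Proof of Theorem 3.6

**Upper bound.** Let $\phi$ and $\phi'$ be the update maps of adjacent datasets, with output laws $P$ and $Q$. The maps differ by at most $\Delta=2C/n\to0$. Put $\Lambda=\sqrt{(1+c)/(1-c)}$ and fix $\delta>0$. All estimates below are uniform in $T$ and in the datasets.

*Step 1: the weights.* Let $k=\min\{T,k_0\}$, where $k_0$ is a large constant depending on $\delta$. Run $X$ with $\phi$ and $\tilde X$ with $\phi'$, using the same noise, until time $T-k$. Relabel this time as $0$. By Lemma 3.4, $\|X_0-\tilde X_0\|\le K\Delta$ except with probability $e^{-\Omega(d)}$. If $k=T$, then $X_0=\tilde X_0$.

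Given $X_0$, take $\bar\rho_t$ and $N_t$ from Lemma C.2, and define
$$w_t=N_k^{-1/2}\prod_{j=t}^{k-1}A\bar\rho_j,\qquad S_t=\sum_{i=1}^tw_i^2=N_tw_t^2\qquad(1\le t\le k),$$
with $S_0=0$. Then $S_k=1$ and $S_{t-1}=(1-1/N_t)S_t\le c^2S_t$. It follows that $w_t=\sqrt{S_t-S_{t-1}}\le\Lambda(\sqrt{S_t}-\sqrt{S_{t-1}})$. Hence, for every $t$,
$$\sum_{i=t}^kw_i\le\Lambda(1-\sqrt{S_{t-1}})\le\Lambda(1-S_{t-1})=\Lambda\sum_{i=t}^kw_i^2.\tag{14}$$

*Step 2: the shifts.* In the last $k$ steps, set $\tilde U_t=\phi'(\tilde X_{t-1})+h_t+\sigma Z_t$ and $\tilde X_t=\Pi\tilde U_t$. Here $h_t$ is the vector $\phi(X_{t-1})-\phi'(\tilde X_{t-1})$ clipped to norm $\Lambda w_t\Delta$. At $t=k$ we raise this threshold by $\delta\Delta$. Then $\sum_t\|h_t\|^2\le(\Lambda+\delta)^2\Delta^2$ surely. By (F4), the law $\tilde P$ of $\tilde X_k$ satisfies
$$\mathrm D_\alpha(\tilde P\|Q)\le\alpha(\Lambda+\delta)^2\Delta^2/(2\sigma^2),\tag{15}$$
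and the same holds with $2\alpha$ in place of $\alpha$.

*Step 3: the runs meet.* Let $z_t=\|U_t-\tilde U_t\|/\Delta$, ignoring for now the extra allowance at $t=k$. Put $z_*=A\|X_0-\tilde X_0\|/\Delta$. By Lemma C.1,
$$z_1\le(z_*+1-\Lambda w_1)_+,\qquad z_{t+1}\le\Big(A\sqrt{\rho(U_t)\rho(\tilde U_t)}\,z_t+1-\Lambda w_{t+1}\Big)_+.$$
Suppose first that the coefficient of $z_t$ were $A\bar\rho_t$. Multiplying by $w_{t+1}$ would give
$$w_{t+1}z_{t+1}\le(w_tz_t+w_{t+1}-\Lambda w_{t+1}^2)_+.$$
By (14), all tail sums of $w_i-\Lambda w_i^2$ are nonpositive. Unrolling would therefore give $w_kz_k\le w_1z_*$. By Lemma C.2(b), this means $z_k\le Kc^kz_*$.

Now fix $\delta'>0$. Outside an event of probability $e^{-\Omega(d)}$, we have $z_*\le K$ and $|\rho(U_t)-\bar\rho_t|\le\delta'$ for all $t$. Then $z_t\le K_k$ and $|\rho(\tilde U_t)-\rho(U_t)|\le K_k\Delta$. Each step of the true recursion thus exceeds the idealized one by at most $K_k(\delta'+\Delta)$, and
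$$z_k\le Kc^kz_*+K_k(\delta'+\Delta).$$
Either $k=k_0$ or $z_*=0$. So the right side is at most $\delta$ if we take $k_0$ large, then $\delta'$ small, then $d$ large. The extra allowance closes this gap, and $\tilde X_k=X_k$.

*Step 4: the exceptional event.* Let $f=dP/dQ$ and $\tilde f=d\tilde P/dQ$. Step 3 gives $\|f-\tilde f\|_{L^1(Q)}\le e^{-\Omega(d)}$. Since $n\ge\log d$, Theorem 3.5 and (15) at order $2\alpha$ show that $f$ and $\tilde f$ have $L^{2\alpha}(Q)$ norm $e^{o(d)}$. By Hölder's inequality, $\|f-\tilde f\|_{L^\alpha(Q)}\le e^{-\Omega(d)}$. As $\|\tilde f\|_{L^\alpha(Q)}\ge1$,
$$\mathrm D_\alpha(P\|Q)=\tfrac\alpha{\alpha-1}\log\|f\|_{L^\alpha(Q)}\le\mathrm D_\alpha(\tilde P\|Q)+e^{-\Omega(d)}.$$
The last term is $o(\Delta^2/\sigma^2)$ because $n\le e^{o(d)}$. Apply (15) and let $\delta\to0$.

**Matching example.** Let $n=\Theta(\sqrt d)$. It suffices to consider subsequences along which $C/(n\sigma)\to\nu\in(0,\infty)$. Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Give $n-1$ records the loss $\frac m2\|y\|^2-\frac L2x^2$. Give the last record the loss $-Cx$ in one dataset and $Cx$ in the other.

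Fix $T$ and let $d\to\infty$. Since $|x_{t+1}|\le A|x_t|+C/n+\sigma|Z_{t,1}|$, the variables $x_t/\sigma$ are bounded in probability. The common gradient has norm at most $m+L|x_t|$, and $m\le C$, so its clipping factor tends to $1$. By the law of large numbers, $\|y_t\|^2\to v_t$ in probability, where
$$v_0=0,\qquad v_t=\min\{1,a^2v_{t-1}+\kappa\}.$$
The projection factors tend to $\bar\rho_t=\min\{1,(a^2v_{t-1}+\kappa)^{-1/2}\}$. Because $a\le1$ and $a^2+\kappa>1$, we have $v_t=1$ and $A\bar\rho_t=c$ for all large $t$.

Thus $x_t/\sigma$ converges in law to the Gaussian recursion $\xi_t=\bar\rho_t(A\xi_{t-1}\pm\nu+\mathcal N(0,1))$ with $\xi_0=0$. Put $\pi_t=\prod_{j=t}^{T-1}A\bar\rho_j$. The Rényi divergence between the two laws of $\xi_T$ is
$$2\alpha\nu^2\,\frac{(\sum_{t=1}^T\pi_t)^2}{\sum_{t=1}^T\pi_t^2},$$
which tends to $2\alpha\nu^2(1+c)/(1-c)$ as $T\to\infty$. Data processing and lower semicontinuity (F3) complete the proof. ∎

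### C.5 Proof of Proposition 3.8

Let $D<D_*$, let $\hat n$ be the claimed leading term, and fix $\delta\in(0,1)$. By Theorem 3.6, for large $d$ the guarantee fails at $n=\lfloor(1-\delta)\hat n\rfloor$ and holds for $(1+\delta)\hat n\le n\le d$. For $n\ge d$, Theorem 3.5 bounds the privacy loss by $\mathcal O(\alpha\log d/d)$.

Let $D>D_*$. Theorem 3.2 with $n=\lfloor e^{\beta d/2}\rfloor$ and $T=n^2$ gives $n_*\ge e^{\Omega(d)}$.

For the reverse inequality we use kernel overlap, as Asoodeh and Diaz (2023) do. By Lemma C.3, the one-step laws from any two points share mass at least $e^{-2Md}$. So there is a coupling with $\Pr[X_W\ne X_W']\le(1-e^{-2Md})^W$. Inequality (13) holds for any coupling. Apply it with $\delta=0$ and $W=\lceil e^{2Md}(2Md+2\log n)\rceil$. The rest of Section C.3 then gives
$$\sup_T\varepsilon_\alpha(T)\le\alpha e^{Kd}\log(2n)/n^2,$$
and hence $n_*\le e^{\mathcal O(d)}$. ∎

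## Appendix D: Further Discussion and Limitations

The results are asymptotic in $d$, and the unspecified constants deteriorate near $D_*$. Theorem 3.2 shows tightness in $n$, $T$ and $d$. It does not identify the dependence of the plateau above $D_*$ on $\alpha$, $\eta$ or $D$. Its losses are worst-case constructions and use clipping in an essential way. The exact constant in Theorem 3.6 is proved only for full batches. The case $D=D_*$ and domains other than balls remain open.
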